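# The Exact Cost of Privacy in Learning Supercritical Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hawkes process events trigger further events, so protecting an individual means hiding a whole cluster. Existing private estimators assume a subcritical process, in which all clusters are small. We study outbreaks, where one cluster can hold a constant fraction of the data. For multitype processes we determine, with exact leading constants, which schedules of release times and accuracies for the reproduction number are compatible with $(\epsilon,\gamma)$-random differential privacy.

Let $r$ be the growth rate and $\kappa$ the arrival rate of clusters that never die out. A learner who knows the clusters can release one estimate with pure differential privacy, at no first-order cost in observation time, if and only if $\epsilon\ge r/(2\kappa)$. Continual monitoring has a first-order cost at every $\epsilon$. A learner who does not know the clusters is delayed by $\kappa^{-1}\log(1/\gamma)$, whatever $\epsilon$ is. With less time than this, it cannot even be consistent.

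## 1 Introduction

Hawkes processes describe contagion. Some events arrive from outside, and each event produces a random number of later ones. The mean of that number is the reproduction number $R$. When $R<1$ the process settles into equilibrium, and when $R>1$ it grows exponentially. The second case models the early phase of an epidemic or a viral cascade, when estimates of $R$ are needed quickly and are published repeatedly [6].

Such data are sensitive, and a person's record leaves traces in the records linked to it. Ghassemi et al. [10] therefore proposed applying differential privacy (DP) [8] to entire clusters of related events. They measured the cost of privacy in extra observation time. They also distinguished *relation-aware* learners, who have information about the clusters, from *relation-unaware* learners, who do not. For $R<1$ they showed that the largest cluster up to time $T$ has $O(\log T)$ events, and they calibrated noise to this size. Their upper bounds for the two kinds of learner differ by logarithmic factors.

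In an outbreak this approach fails. There are exponentially many events but only $O(T)$ clusters, and removing one cluster may remove most of the data. We show that exponentially accurate private learning is still possible, and we find its exact cost. Here, knowledge of the relations can decide whether privacy is free or learning is impossible.

We make three contributions.

1. We characterize all feasible schedules of releases, for both kinds of learner, any number of event types and any bounded generation-interval density (Theorem 2). For a relation-aware learner, each surviving cluster supplies $\epsilon$ nats of precision, which it can spend only once it is large enough.
2. We find the threshold for relation-unaware learning. It is exponentially accurate when $\log(1/\gamma)$ is below $\kappa T$ by a constant factor, and inconsistent when it is above by a constant factor (Theorem 3).
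3. We obtain closed forms for the cost of privacy (Section 5.2). They show a phase transition at $\epsilon=r/(2\kappa)$ and an exact gap between a single release and continual monitoring.

Complete proofs are in the appendix.

### 1.1 Related work

The closest work is [10], whose neighboring relation we use. Like that paper, we work with the random DP of Hall et al. [13]. Zuo et al. [25] estimate Hawkes processes privately while protecting a single count in a single bin. Chen et al. [5] privately release the reproduction number of a given contact matrix, and Hod et al. [16] model transmission from private contact networks. Ghosh and Kleinberg [12] show that phase transitions in correlated data can sharply weaken the protection given by record-level DP. We know of no earlier private estimator or lower bound for supercritical Hawkes processes.

With known clusters, the problem is one of user-level DP with very unequal users. Levy et al. [20] observed that a fixed number of users limits accuracy however much data each holds. See [11] for learning from few users and [7] for unequal users. Continual release was introduced in [9], and other separations from a single release appear in [18].

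Our mechanisms combine the Laplace mechanism [8], the exponential mechanism [21] and the earliest-deadline rule [17]. Our relation-aware lower bound is a sequential version of the packing argument [14]. Group privacy is not automatic under random DP, and we determine how far it extends.

The growth of supercritical branching processes is classical [3, 22], as is non-private estimation of their Perron root [2]. Sornette [23] studies non-private inference for supercritical Hawkes episodes. Wei and Winnicki [24] showed that the immigration mean of a supercritical Galton–Watson process cannot be estimated consistently. Our relation-unaware lower bound turns a version of that phenomenon into an obstruction to privacy.

## 2 Preliminaries

**Hawkes processes.** There are $D$ event types. The process is empty before time $0$, and type $a$ has intensity

$$\lambda_a(t)=\mu_a+\sum_{b=1}^D A_{ab}\int_{[0,t)}g(t-t')\,N_b(dt').\tag{1}$$

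Here $g$ is a known bounded probability density on $(0,\infty)$. The target is the spectral radius $R=R(A)$. The unknown parameters lie in an entrywise box

$$\Theta=\{(\mu,A):\ \mu^-\le\mu\le\mu^+,\ A^-\le A\le A^+\},$$

where $0<\mu^-\le\mu^+$, $0<A^-<A^+$ and $R(A^-)>1$. The box may be arbitrarily small. The intensity in [10] is the case $D=1$, $g(t)=e^{-t}$, $A=\alpha$.

We use the cluster representation [15]. Roots of type $a$ arrive at rate $\mu_a$. A type-$b$ event at time $t'$ has type-$a$ children according to a Poisson process of intensity $A_{ab}g(t-t')$. A *cluster* is a root together with all its descendants, and it *survives* if it is infinite. The clusters form a Poisson process. Increasing $(\mu,A)$ adds roots and children, so every process in $\Theta$ contains a copy of the process at the *lower corner* $(\mu^-,A^-)$.

At the lower corner, define the growth rate $r>0$, the survival probabilities $q_b\in(0,1)$ and the seeding rate $\kappa$ by

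$$R(A^-)\int_0^\infty e^{-rt}g(t)\,dt=1,\qquad 1-q_b=e^{-\sum_aA^-_{ab}q_a},\qquad \kappa=\sum_a\mu^-_aq_a .$$

**Differential privacy.** Two laws $P,Q$ are *$\epsilon$-close* if $e^{-\epsilon}Q(S)\le P(S)\le e^{\epsilon}Q(S)$ for all measurable $S$. Pure DP requires $\epsilon$-close outputs on all neighboring inputs. Random DP requires this with high probability over the data. We write $\mathrm{Lap}(b)$ for a centered Laplace variable of scale $b$.

**Notation.** The norm $|\cdot|$ is the $\ell_1$ norm. Limits are taken as a scale parameter $n\to\infty$, with $\epsilon>0$ fixed. Constants $c,C>0$ do not depend on $n$ or on the point of $\Theta$.

## 3 Estimating the reproduction number

For a cluster rooted at time $0$ and $\varphi\in\{1,g\}$, let $Z^\varphi(t)=\sum_{t_i\le t}\varphi(t-t_i)$, where the sum is over its events.

**Lemma 1.** *At the lower corner, the following hold for a root of any type.*

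*(a) For every $\eta>0$, the probability that the cluster survives and $Z^1(t)<e^{(r-\eta)t}$ tends to $0$ as $t\to\infty$.*

*(b) There is an event $H$ of positive probability such that $\mathbb E[\mathbf 1_H/(1+Z^g(t))]\le Ce^{-ct}$ for all $t\ge0$.*

*(c) The finite clusters form a subcritical Hawkes process with baselines $(1-q_a)\mu_a^-$ and matrix $A^*_{ab}=(1-q_a)A^-_{ab}$. In particular, their sizes have a finite second moment.*

Let $F$ be the family of clusters rooted in $[0,T]$. For $F'\subseteq F$, let $N^{F'}(t)\in\mathbb R^D$ count its events up to time $t$. Put

$$Y_0=N^{F'}(t),\qquad Y_k=\int_0^t g^{*k}(w)\,N^{F'}(t-w)\,dw\quad(1\le k\le D).$$

Our estimator solves a linear program:

$$\widehat A\in\arg\min_{A^-\le A'\le A^+}\ \max_{0\le k<D}|Y_k-A'Y_{k+1}|,\qquad \widehat R(F',t)=R(\widehat A).\tag{2}$$

It uses only the times and types of the events of $F'$. The matrix $\widehat A$ need not be accurate, but its spectral radius is.

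**Lemma 2.** *Let $T=O(n)$. For large $n$, with probability at least $1-e^{-n^2/2}$,*

$$|\widehat R(F',t)-R|\le \frac{Cn^3}{\sqrt{1+|N^{F'}(t)|}}\qquad\text{for all }F'\subseteq F\text{ and all }t\le T.$$

### 3.1 Sample complexity of the estimator

We treat single and repeated releases together.

**Definition 1.** A *schedule* consists of numbers $0<t_1<\dots<t_m$ and $0=x_0<x_1<\dots<x_m$. Put $T=nt_m$. A mechanism outputs $(W_1,\dots,W_m)$, where $W_j$ is a function of a common random seed and the data up to time $nt_j$. A sequence of mechanisms *meets* the schedule if

$$\inf_\Theta\ \mathbb P\big(|W_j-R|\le e^{-nx_j}\text{ for all }j\big)\to1 .$$

The schedule is *feasible* if, for every $\eta>0$, it can be met after each $t_j$ is replaced by $t_j+\eta$.

**Theorem 1.** *Without a privacy constraint, a schedule is feasible if and only if $t_j\ge 2x_j/r$ for all $j$. This holds whether or not the clusters are observed.*

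Thus precision level $z$, meaning error $e^{-nz}$, becomes available at time $2nz/r$. A schedule allows this level the *delay*

$$d(z)=t_j-2z/r,\qquad x_{j-1}<z\le x_j .$$

The amount of precision that must be delivered with delay at most $s$ is

$$\Gamma(s)=\mathrm{Leb}\{z\in(0,x_m]:d(z)\le s\}=\sum_{j=1}^m\Big(x_j-\max\big\{x_{j-1},\tfrac r2(t_j-s)\big\}\Big)_+ .\tag{3}$$

The function $\Gamma$ is continuous and nondecreasing.

## 4 DP modeling of outbreak data

**Definition 2.** The *neighbors* of $F$ are the families $F\setminus\{\chi\}$ with $\chi\in F$. A mechanism is *relation-aware* if it sees which observed events belong to the same cluster. It is *relation-unaware* if it sees only their times and types.

Our relation-aware lower bounds hold even if every parent–child link is observed.

**Definition 3.** A mechanism $\mathfrak M$ is *$(\epsilon,\gamma)$-randomly DP* if $\mathbb P(F\in\mathcal G)\ge1-\gamma$ at every point of $\Theta$, where

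$$\mathcal G=\{F:\ \text{the laws of }\mathfrak M(F)\text{ and }\mathfrak M(F\setminus\{\chi\})\text{ are $\epsilon$-close for all }\chi\in F\}.$$

The guarantee covers all $m$ releases jointly.

We write $\gamma=e^{-ny}$ with $y\in(0,\infty]$. Since the number of events is exponential in $n$, a finite $y$ means that $\gamma$ is polynomially small in the size of the data. The value $y=\infty$ means $\gamma=0$.

One could instead require the guarantee separately for the $i$-th cluster, for each $i$. By a union bound over the clusters, this gives the same first-order results.

## 5 Private estimation of the reproduction number

We use two kinds of step.

**Laplace step.** To reach level $z$ at time $nt$, release

$$\widehat R(F,nt)+\mathrm{Lap}(e^{-nz}/n).\tag{4}$$

This step is relation-unaware. It is private as soon as two clusters are large, because one of them remains after any removal.

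**Lemma 3.** *Let $y<\infty$, and fix finitely many pairs $(t,z)$ with $z>0$ and $t-2z/r>y/\kappa$. For large $n$, the releases (4) are jointly $(o(1),e^{-ny})$-randomly DP. With probability tending to $1$, each has error at most its $e^{-nz}$.*

**Voting step.** This step refines an estimate $w$ from level $z'$ to level $z>z'$ at time $nt$. It uses a budget $\epsilon'$ and an interval $I\subset[0,t]$.

- The candidates are the multiples of $e^{-nz}/2$ within $2R(A^+)e^{-nz'}$ of $w$.
- The voters are the clusters rooted in $nI$ that have at least $n^7e^{2nz}$ events at time $nt$.
- A voter $\chi$ votes for every candidate within $e^{-nz}/2$ of $\widehat R(\{\chi\},nt)$.
- A candidate is drawn with probability proportional to $\exp(\epsilon'\cdot\text{votes})$.

**Lemma 4.** *For every input and every $w$, removing a cluster gives an $\epsilon'$-close output law. The law is unchanged unless that cluster is rooted in $nI$. Suppose that $|w-R|\le R(A^+)e^{-nz'}$ with probability tending to $1$, and that*

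$$\sup I<t-2z/r,\qquad \epsilon'\kappa\,\mathrm{Leb}(I)>z-z'.$$

*Then the output has error at most $e^{-nz}$ with probability tending to $1$.*

### 5.1 Sample complexity of the private estimators

Our main result says that these two steps, suitably scheduled, are optimal.

**Theorem 2.** *Fix $\epsilon>0$ and $y\in(0,\infty]$, and require $(\epsilon,e^{-ny})$-random DP for all large $n$.*

*(i) A schedule is feasible for a relation-aware learner if and only if*

$$\Gamma(s)\le\epsilon\kappa s\qquad\text{for all }0\le s<y/\kappa.\tag{5}$$

*When $y=\infty$, the mechanism can be chosen to satisfy pure $\epsilon$-DP on all inputs.*

*(ii) A schedule is feasible for a relation-unaware learner if and only if*

$$t_j\ge \frac{2x_j}{r}+\frac y\kappa\qquad\text{for all }j.\tag{6}$$

Condition (6) is condition (5) with $\epsilon=0$. To first order, a learner who cannot see the clusters gains nothing from its privacy budget.

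*Proof sketch.* Levels whose delay exceeds $y/\kappa$ are delivered by Laplace steps. Every other level needs voters rooted early enough to have learned it. Condition (5) says that disjoint groups of such voters can be assigned.

For necessity, delete the roughly $\kappa sn$ surviving clusters rooted before $ns$. Their absence has probability $e^{-\kappa sn}\gg\gamma$, so the privacy guarantee applies along the whole chain of deletions. The mechanism therefore still succeeds with probability about $e^{-\epsilon\kappa sn}$. But it must now guess $n\Gamma(s)$ nats before the data reveal them. This gives (5).

For an unaware learner, a single early cluster conceals the absence of all the others. One deletion then suffices, which gives (6). See Appendices A.4–A.7. ∎

Below the delay $y/\kappa$, an unaware learner loses more than the exponential rate.

**Theorem 3.** *Consider one relation-unaware, $(\epsilon,e^{-ny})$-randomly DP release at time $nt$. If $y<\kappa t$, exponentially small error is attainable. If $y>\kappa t$, no such sequence of releases converges in probability to $R$ at every point of $\Theta$, however large $\epsilon$ is.*

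### 5.2 Cost of privacy

**Corollary 1 (one release).** *Let $\xi=e^{-nx}$, $\gamma=e^{-ny}$ and $\epsilon_c=r/(2\kappa)$. To first order in $n$, the observation times needed for error $\xi$ are*

$$\begin{aligned}
T_{\rm non\text{-}private}&=\frac2r\log\frac1\xi,\\
T_{\rm aware}&=\frac2r\log\frac1\xi+\Big(1-\frac{\epsilon}{\epsilon_c}\Big)_+\frac1\kappa\min\Big\{\log\frac1\gamma,\ \frac1\epsilon\log\frac1\xi\Big\},\\
T_{\rm unaware}&=\frac2r\log\frac1\xi+\frac1\kappa\log\frac1\gamma .
\end{aligned}$$

Under pure DP this gives $T_{\rm aware}=\max\{2/r,\ 1/(\epsilon\kappa)\}\log(1/\xi)$. Privacy is free to first order exactly when $\epsilon\ge\epsilon_c$. For a learner who must be accurate throughout the outbreak, the maximum becomes a sum.

**Corollary 2 (monitoring).** *Fix $\omega>0$. All schedules with $x_j=\omega t_j$ are feasible for a relation-aware learner if and only if*

$$\frac1\omega\ge\frac2r+\frac1{\epsilon\kappa}.$$

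## 6 An example

Take the intensity of [10] with lower corner $\mu=1$, $\alpha=2$. Then $r=1$, $\kappa\approx0.797$ and $\epsilon_c\approx0.63$. About $e^T$ events occur by time $T$. Suppose that $\gamma$ must be at most the reciprocal of this number.

Since $r>\kappa$, Theorem 3 shows that no relation-unaware estimator is consistent, for any $\epsilon$. A relation-aware learner with $\epsilon=1$ attains error $e^{-T/2+o(T)}$ under pure DP, which is the optimal non-private exponent. If it must report throughout the outbreak, the best constant exponent it can maintain falls from $1/2$ to $(2+1/\kappa)^{-1}\approx0.31$.

## 7 Conclusion and Discussion

Whole clusters can be protected even when one of them dominates the data. The cost is a delay, governed by the growth rate and by the rate at which independent surviving clusters arrive. Cluster labels let a learner turn privacy budget into earlier releases. Without them, it must wait until a second large cluster is present with probability $1-\gamma$.

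The results are first-order, are minimax over a box, and assume that $g$ is known. They describe the growth phase, before depletion of a finite population matters. We leave open the critical case $R=1$, partially observed relations, and the feasible region for worst-case $(\epsilon,\delta)$-DP.

## A Appendix

### A.1 Growth of a cluster: proof of Lemma 1

Write $A=A^-$ and $R=R(A)$, and choose $u>0$ with $u^\top A=Ru^\top$. Let $\widetilde Z$ be $Z^\varphi$ with each type-$a$ event weighted by $u_a$. For a root of type $b$,

$$\mathbb E\widetilde Z(t)=u_bU(t),\qquad U=\sum_{k\ge0}R^k\,g^{*k}*\varphi .$$

The function $e^{-rt}U(t)$ solves a renewal equation. Its step density $Re^{-rt}g(t)$ has finite mean, and its forcing term $e^{-rt}\varphi(t)$ is bounded, integrable and tends to $0$. By the key renewal theorem for absolutely continuous laws [1, Ch. VI], it converges to a positive limit. It is therefore also bounded.

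Since the children are Poisson, the variances $V_b(t)$ of $\widetilde Z(t)$ satisfy

$$V_b=\sum_aA_{ab}\,g*(V_a+u_a^2U^2).$$

Iterating over generations gives

$$V_b(t)\le Ce^{2rt}\sum_{k\ge1}\Big(R\int_0^\infty e^{-2rw}g(w)\,dw\Big)^k\le Ce^{2rt}.$$

By the Paley–Zygmund inequality there are $c_0,t_0>0$ with

$$\mathbb P\big(Z^\varphi(t)\ge c_0e^{rt}\big)\ge c_0\qquad(t\ge t_0).\tag{7}$$

(a) On survival, the generation sizes tend to infinity [3, Ch. V]. Fix $J$. There are a generation $k$ and a time $t'$ such that, on survival and outside an event of probability $1/J$, generation $k$ has at least $J$ members born before $t'$. Their subtrees are independent clusters. By (7), the upper limit of the probability in (a) is at most $1/J+(1-c_0)^J$. Let $J\to\infty$.

(b) Choose $\ell$ with $R\int_0^\ell g>1$. Keeping only births with delay at most $\ell$ gives a supercritical Galton–Watson tree with Poisson offspring. By the Kesten–Stigum theorem [3, Ch. V], it grows geometrically with positive probability. So for some $c>0$, the event $H$ that its $k$-th generation has at least $ck$ members for every $k$ has positive probability.

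For $t\ge2t_0$ take $k=\lfloor t/(2\ell)\rfloor$. These members are born by time $t/2$. Applying (7) to their full subtrees gives

$$\mathbb P\big(H,\ Z^g(t)<c_0e^{rt/2}\big)\le(1-c_0)^{ck},$$

which proves (b).

(c) Mark each root and each child according to whether its subtree is finite. Poisson thinning gives the stated baselines and matrix. With $w_a=q_a/(1-q_a)$,

$$\sum_aw_aA^*_{ab}=-\log(1-q_b)<w_b ,$$

so $R(A^*)<1$. A subcritical Poisson branching process has a total size with finite second moment. ∎

### A.2 Non-private error bound: proof of Lemma 2

**Residuals.** For a cluster $\chi$, let $M_a^\chi$ be its compensated count of non-root events of type $a$. The compensator $\Lambda_a^\chi(t)$ is at most $C|N^\chi(t)|$. For $0<\beta\le1$, the processes $\exp(\pm\beta M_a^\chi-\beta^2\Lambda_a^\chi)$ are supermartingales. Hence, outside probability $2e^{-n^2}$,

$$|M^\chi_a(t)|\le\beta\Lambda^\chi_a(t)+n^2/\beta\qquad\text{for all }t.$$

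Take a union bound over types, over the clusters (of which $O(n)$ are expected), and over $\beta=2^{-i}$ with $0\le i\le n^2$. By Markov's inequality, outside probability $e^{Cn-n^2}$ there are at most $n^2$ clusters and at most $e^{n^2}$ events by time $T$. The total failure probability is below $e^{-n^2/2}$.

On the remaining event, choosing $\beta^{-1}$ within a factor $2$ of $|N^\chi(t)|^{1/2}$ gives

$$\sup_{t'\le t}|M^\chi(t')|\le Cn^2|N^\chi(t)|^{1/2}.$$

Fix $F'$ and $t$. The vector $Y_0-AY_1$ is the count of roots plus $\sum_{\chi\in F'}M^\chi(t)$. The vector $Y_k-AY_{k+1}$ is the convolution of this function of $t$ with $g^{*k}$. By Cauchy–Schwarz over the clusters,

$$|Y_k-AY_{k+1}|\le \Delta:=Cn^3|Y_0|^{1/2}\qquad(0\le k<D).$$

**The spectral radius.** The minimizer $\widehat A$ satisfies the same bound. Thus $|(\widehat A-A)Y_k|\le2\Delta$ for $1\le k\le D$. Also $A^iY_D=Y_{D-i}+O(\Delta)$ for $0\le i\le D$. Consequently

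$$|(\widehat A-A)A^iY_D|\le C\Delta\qquad(0\le i<D).$$

Let $u,v$ be the left and right Perron vectors of $A$, with $|v|=1$ and $u^\top v=1$. Let $\pi$ be the characteristic polynomial of $A$. The projector $vu^\top$ is the value at $A$ of the polynomial $\pi(\zeta)/((\zeta-R)\pi'(R))$, which has degree $D-1$. By compactness of the box, its coefficients are bounded, and the entries of $u,v$ are bounded below. Therefore

$$|(\widehat A-A)v|\,|Y_D|\le C\Delta.$$

If $|Y_0|\le C'n^6$, the lemma is trivial because $\widehat R$ is bounded. Otherwise, for $C'$ large, $Y_0=A^DY_D+O(\Delta)$ implies $|Y_D|\ge c|Y_0|$. Then, entrywise,

$$(R-\delta)v\le\widehat Av\le(R+\delta)v,\qquad \delta=Cn^3|Y_0|^{-1/2}.$$

The Collatz–Wielandt inequalities give $|R(\widehat A)-R|\le\delta$. ∎

### A.3 The two private steps: proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Choose $s>y/\kappa$ and $\eta>0$ such that $r(t-s)>2z+3\eta$ for every pair. Call a cluster *large* if it is rooted before $ns$ and, for every pair, has at least $e^{2n(z+\eta)}$ events at time $nt$.

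By Lemma 1(a) and monotonicity, the number of large clusters is Poisson with mean at least $(\kappa s-o(1))n$, uniformly over $\Theta$. It is less than $2$ with probability at most $e^{-(\kappa s-o(1))n}$. So with probability at least $1-e^{-ny}$, there are two large clusters and the event of Lemma 2 holds.

On this event, $F$ and each of its neighbors contain a large cluster. All their estimates are within $Cn^3e^{-n(z+\eta)}$ of $R$. The joint Laplace density therefore changes by a factor of at most $\exp(Cn^4e^{-\eta n})$. Accuracy follows because the noise exceeds $e^{-nz}/2$ in absolute value with probability $e^{-n/2}$. ∎

*Proof of Lemma 4.* Removing a voter multiplies each weight, and hence their sum, by a factor in $[e^{-\epsilon'},1]$. Removing any other cluster changes nothing. This proves the privacy claims.

Since $\sup I<t-2z/r$, Lemma 1(a) shows that the number $K$ of voters is at least $(\kappa\,\mathrm{Leb}(I)-o(1))n$ with probability tending to $1$. By Lemma 2, every voter has error $o(e^{-nz})$. The multiple of $e^{-nz}/2$ nearest to $R$ is a candidate and receives all $K$ votes. Candidates farther than $e^{-nz}$ from $R$ receive none. One of these is drawn with probability at most $Ce^{n(z-z')-\epsilon'K}$, which tends to $0$. ∎

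### A.4 Scheduling: sufficiency in Theorem 2

Under (6), apply Lemma 3 to the pairs $(t_j+\eta,x_j)$. This proves sufficiency in (ii).

Now assume (5), and fix $\eta>0$. Let $\sigma>0$ be small. Partition $(0,x_m]$ into *packets* $(z_{l-1},z_l]$ of length at most $\sigma$, with every $x_j$ an endpoint. Put $d_l=d(z_l)$. Since $\Gamma(0)=0$, we have $d_l\ge0$.

A packet contained in $(x_{j-1},x_j]$ is processed at time $n(t_j+\eta)$. Packets are processed in increasing order of $l$. Starting from $w_0=R(A^-)$, packet $l$ produces an estimate $w_l$, and we release $W_j=w_l$ when $z_l=x_j$.

If $d_l\ge y/\kappa$, obtain $w_l$ by a Laplace step. Lemma 3 applies because of the extra time $\eta$.

Otherwise, obtain $w_l$ from $w_{l-1}$ by a voting step with $\epsilon'=\epsilon/(1+\sigma)$. To choose the intervals, sort the voting packets by increasing $d_l$. In that order, give them consecutive disjoint intervals $I_l$, starting at $0$, of lengths

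$$\mathrm{Leb}(I_l)=\frac{(1+\sigma)^2(z_l-z_{l-1})}{\epsilon\kappa}.$$

Consider the packets $l'$ with $d_{l'}\le d_l$. Since $d$ decreases on each $(x_{j-1},x_j]$, all but at most $m$ of them lie in $\{z:d(z)\le d_l\}$. By (5),

$$\sup I_l\le\frac{(1+\sigma)^2(\Gamma(d_l)+m\sigma)}{\epsilon\kappa}\le(1+\sigma)^2\Big(d_l+\frac{m\sigma}{\epsilon\kappa}\Big)<d_l+\eta$$

for small $\sigma$, because $d_l\le t_m$. Both conditions of Lemma 4 hold. By induction over the finitely many packets, $|w_l-R|\le e^{-nz_l}$ for all $l\ge1$ with probability tending to $1$, uniformly over $\Theta$.

The joint density of the $w_l$ has one factor for each packet. Removing a cluster affects at most one voting factor, and changes its logarithm by at most $\epsilon'$. On the event of Lemma 3, the Laplace factors contribute $o(1)$. The total is at most $\epsilon$ for large $n$. If $y=\infty$ there are no Laplace steps, and the guarantee holds on every input. ∎

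### A.5 Guessing ahead of the data

For all lower bounds, take $\mu=\mu^-$ and $A=\theta A^-$ with $\theta\ge1$ close to $1$. Then $R=\theta R(A^-)$.

Fix a schedule, $s\in[0,t_m]$ and $\eta>0$. Let $L$ be the family of *late* clusters, those rooted in $(ns,T]$. Let $B_j$ be the number of non-root events of $L$ by time $nt_j$, and let $\theta Q_j$ be its compensator. The statistic $Q_j$ does not involve $\theta$. With all links observed, the likelihood of $L$ up to time $nt_j$, relative to $\theta=1$, is

$$f^j_\theta=\theta^{B_j}e^{-(\theta-1)Q_j}.$$

Put $h_j=\frac r2(t_j-s)_++\eta$, and define

$$\mathcal T_\theta=\{Q_j\le e^{2nh_j}\text{ and }|B_j-\theta Q_j|\le e^{nh_j}\text{ for all }j\}.$$

Let $\theta\in[1,1+n^{-2}]$. For each $r'>r$ and large $n$, the mean size of a cluster of age $t$ is at most

$$Ce^{r't}\sum_{k\ge0}\Big(R\int_0^\infty e^{-r'w}g(w)\,dw\Big)^k\le Ce^{r't}.$$

So $\mathbb E_\theta(B_j-\theta Q_j)^2=\theta\,\mathbb E_\theta Q_j=o(e^{2nh_j})$. Hence $\mathbb P_\theta(\mathcal T_\theta)\to1$, uniformly in $\theta$.

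**Lemma 5.** *Suppose that each $W_j$ is a function of $L$ up to time $nt_j$ and of an independent seed whose law does not depend on $\theta$. For large $n$ there is $\theta\in[1,1+n^{-2}]$ with*

$$\mathbb P_\theta\big(\mathcal T_\theta,\ |W_j-R|\le e^{-nx_j}\text{ for all }j\big)\le Ce^{-n(\Gamma(s)-m\eta)}.$$

*Proof.* We bound the average over $\theta$, so we may fix the seed. Put $\hat\theta_i=W_i/R(A^-)$. For $K\ge1$, let $\mathcal A^K_j(\theta)$ be the event that, for all $i\le j$,

$$|\hat\theta_i-\theta|\le Ke^{-nx_i},\qquad Q_i\le e^{2nh_i},\qquad |B_i-\theta Q_i|\le Ke^{nh_i}.$$

Let $J_j^K$ be the average of $\mathbb P_\theta(\mathcal A_j^K(\theta))$ over $\theta\in[1,1+n^{-2}]$. Then $J_0^K=1$, and it suffices to bound $J^1_m$. With $b_j=\max\{x_{j-1},h_j\}$, we claim that

$$J_j^K\le 2Ke^{K+1}e^{-n(x_j-b_j)_+}J_{j-1}^{K+1}.\tag{8}$$

This is immediate if $x_j\le b_j$. Otherwise, fix the data up to time $nt_j$. The set of $\theta$ for which $\mathcal A^K_j(\theta)$ holds has length at most $2Ke^{-nx_j}$.

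Take such a $\theta$, and any $\theta'\in[1,1+n^{-2}]$ within $e^{-nb_j}$ of it. Since $h_i\le b_j$ for $i\le j$,

$$|B_i-\theta'Q_i|\le(K+1)e^{nh_i}\qquad(i\le j).$$

Since also $x_i\le b_j$ for $i<j$, the event $\mathcal A_{j-1}^{K+1}(\theta')$ holds. Moreover $\partial_\theta\log f_\theta^j=(B_j-\theta Q_j)/\theta$, so $f^j_\theta\le e^{K+1}f^j_{\theta'}$.

For large $n$, these $\theta'$ fill a set of length at least $e^{-nb_j}$. Therefore

$$\int\mathbf 1_{\mathcal A_j^K(\theta)}f^j_\theta\,d\theta\le2Ke^{K+1}e^{-n(x_j-b_j)}\int\mathbf 1_{\mathcal A_{j-1}^{K+1}(\theta')}f^j_{\theta'}\,d\theta'.$$

Taking expectations under $\theta=1$ proves (8). Iterate (8) from $j=m$, $K=1$. By (3), $\sum_j(x_j-b_j)_+\ge\Gamma(s)-m\eta$, which completes the proof. ∎

### A.6 Removing the early clusters

Fix $s\in(0,t_m]$ with $\kappa s<y$. Let $E$ consist of the finite clusters rooted in $[0,ns]$ of a process at the lower corner, independent of $L$. Let $E'$ consist of those rooted in $(1,ns]$. Their laws do not depend on $\theta$.

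**Lemma 6.** *Let $\mathfrak M_n$ be $(\epsilon,e^{-ny})$-randomly DP. Take parameters $\theta=\theta_n\ge1$, output sets $S_n$, and events $\mathcal T_n$ determined by $L$. Suppose that $\mathbb P_\theta(\mathfrak M_n(F)\in S_n)\to1$ and $\mathbb P_\theta(\mathcal T_n)\to1$.*

*(a) If $\theta_n\le1+n^{-2}$, then*

$$\mathbb P_\theta\big(\mathcal T_n,\ \mathfrak M_n(E\cup L)\in S_n\big)\ge e^{-\epsilon\kappa sn-o(n)}.$$

*(b) There are constants $p,\sigma>0$, not depending on the mechanisms, such that if $\mathfrak M_n$ is relation-unaware and $\theta_n\le1+\sigma$, then*

$$\mathbb P_\theta\big(\mathcal T_n,\ \mathfrak M_n(E'\cup L)\in S_n\big)\ge pe^{-\epsilon}-o(1).$$

*Proof of (a).* Couple the process at $\theta$ with the lower corner by adding children. A finite cluster with $k$ events acquires an extra child with probability at most $Ck(\theta-1)$. By Lemma 1(c), the finite clusters of $F$ rooted before $ns$ therefore coincide with $E$ with probability $1-O(1/n)$. For the same reason, the seeding rate $\kappa_\theta$ at $\theta$ tends to $\kappa$.

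Let $F_\tau$ be $F$ without the surviving clusters rooted strictly before $\tau$. Let $V_\tau$ be the event that $F$ has no such cluster. Then $\mathbb P(V_\tau)=e^{-\kappa_\theta\tau}$, and $F_\tau$ has the law of $F$ given $V_\tau$.

Delete the surviving clusters rooted before $ns$ one at a time, in order of their root times $\tau_\chi$. Cluster $\chi$ is deleted from the family $F_{\tau_\chi}$. Let $\nu$ be the intensity measure of these clusters. Two uses of the Mecke formula [19, Ch. 4] give

$$\begin{aligned}
\mathbb E\sum_\chi\mathbf 1\{F_{\tau_\chi}\notin\mathcal G\}
&=\int\mathbb P\big(F\cup\{\chi\}\notin\mathcal G\ \big|\ V_{\tau_\chi}\big)\,\nu(d\chi)\\
&\le e^{\kappa_\theta ns}\int\mathbb P\big(F\cup\{\chi\}\notin\mathcal G,\ V_{\tau_\chi}\big)\,\nu(d\chi)\\
&\le e^{\kappa_\theta ns}\,\mathbb P(F\notin\mathcal G).
\end{aligned}$$

The last step holds because at most one cluster is the first surviving one. Since $\kappa s<y$, the bound tends to $0$.

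So with probability tending to $1$, all of the following hold: $\mathcal T_n$ occurs, every deletion is covered by the privacy guarantee, there are at most $(\kappa s+o(1))n$ deletions, and the final family is $E\cup L$. On this event, the probability of $S_n$ over the seed falls by a factor of at most $e^{\epsilon(\kappa s+o(1))n}$ along the chain. Taking expectations proves (a). ∎

*Proof of (b).* Form $F^*$ from $F$ by replacing the clusters rooted in $(1,ns]$ with an independent copy of $E'$. We show that the mechanism is still private on $F^*$, and still accurate with positive probability.

**Step 1: privacy.** For a finite cluster with $k$ events, the ratio of its densities at $1$ and at $\theta$ is at most $e^{C(\theta-1)k}$. The total intensities of the replaced and replacing Poisson processes differ by $\kappa(ns-1)$. So the density of $F^*$ with respect to the law of $F$ is at most

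$$\exp\big(\kappa sn+C\sigma\cdot\#\{\text{events of }E'\}\big).$$

By Lemma 1(c), $E'$ has at most $Cn$ events with probability tending to $1$. For small $\sigma$,

$$\mathbb P(F^*\notin\mathcal G)\le e^{(\kappa s+C\sigma-y)n}+o(1)\to0.\tag{9}$$

**Step 2: one cluster conceals the change.** Let $N^*$ be the event process of $F^*$, and let $\lambda$ be expression (1) at $\theta$, evaluated on $N^*$. The clusters outside $E'$ form a Hawkes process whose baseline is switched off on $(1,ns]$. The family $E'$ is described by Lemma 1(c). In the filtration generated by the pasts of these two components, $N^*$ has intensity $\lambda-\delta$, where

$$\delta_a(t)=q_a\mu_a^-\mathbf 1_{(1,ns]}(t)+\sum_b(\theta A^--A^*)_{ab}\int_{[0,t)}g(t-t')\,N_b^{E'}(dt').$$

The process $\delta$ depends only on $E'$ and vanishes on $[0,1]$. Since $g$ is bounded, Lemma 1(c) gives $\mathbb E\delta_a(t)^2\le Ct^2$ for $t\ge1$.

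Let $H'$ be the event that exactly one cluster $\chi$ is rooted in $[0,1]$, and that its embedded lower-corner cluster satisfies the event $H$ of Lemma 1(b). Write $\mathbb P(H')=2p$. This number is positive and does not depend on $n$ or $\theta$. The pair $(\chi,H')$ is independent of $E'$.

On $H'$ we have $\lambda_a(t)\ge c\,(1+Z^g(t-\tau_\chi))$ for $t\ge1$, where $Z^g$ refers to the embedded cluster. Put

$$X(t)=\sum_a\int_0^t\frac{\delta_a(t')^2}{\lambda_a(t')}\,dt'.$$

Then $\mathbb E[\mathbf 1_{H'}X(T)]\le C\int_1^\infty t^2e^{-ct}dt\le C$. By Markov's inequality there is a constant $K$ with

$$\mathbb P\big(H',\ X(T)<K\big)\ge p.\tag{10}$$

**Step 3: accuracy.** Let $\widetilde N$ follow $N^*$ until $X$ reaches $K$, and evolve according to (1) afterwards. Set $\delta=0$ after that time, and now evaluate $\lambda$ on $\widetilde N$. In its own filtration, $\widetilde N$ has intensity $\lambda-\bar\delta$, where $\bar\delta$ is the predictable projection of $\delta$.

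By the likelihood formula for point processes [4], the relative entropy of $\widetilde N$ with respect to the true process on $[0,T]$ is

$$\mathbb E\sum_a\int_0^T\Big[(\lambda_a-\bar\delta_a)\log\Big(1-\frac{\bar\delta_a}{\lambda_a}\Big)+\bar\delta_a\Big]dt\ \le\ \mathbb E\sum_a\int_0^T\frac{\bar\delta_a^2}{\lambda_a}\,dt\ \le\ K.$$

The two inequalities use $\log(1-u)\le-u$ and Jensen's inequality.

A relation-unaware mechanism is a function of the event process and the seed. Let $\beta_n=\mathbb P_\theta(\mathfrak M_n(F)\notin S_n)$, which tends to $0$. Data processing gives

$$\mathbb P\big(\mathfrak M_n(\widetilde N)\notin S_n\big)\le\frac{K+\log2}{\log(1/\beta_n)}\to0.$$

We have $\widetilde N=N^*$ on $\{X(T)<K\}$. Together with (9) and (10), this yields

$$\mathbb P\big(H',\ F^*\in\mathcal G,\ \mathcal T_n,\ \mathfrak M_n(F^*)\in S_n\big)\ge p-o(1).$$

On $H'$, the family $F^*\setminus\{\chi\}$ equals $E'\cup L$. One application of the privacy inequality proves (b). ∎

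### A.7 Proofs of the theorems and corollaries

*Proof of Theorem 1.* Suppose $t_j\ge2x_j/r$ for all $j$. By Lemma 1(a), with probability tending to $1$ some cluster rooted before $n\eta/2$ has at least $e^{2nx_j+nr\eta/4}$ events at time $n(t_j+\eta)$, for every $j$. By Lemma 2, estimator (2) meets the shifted schedule.

Conversely, apply Lemma 5 with $s=0$, so that $L=F$. It shows that any schedule that is met has $\Gamma(0)=0$, that is, $t_j\ge2x_j/r$ for all $j$. Apply this to the shifted schedules and let the shift tend to $0$. ∎

*Necessity in Theorem 2.* Suppose a schedule is met privately. Fix $s\in(0,t_m]$ with $\kappa s<y$, and fix $\eta>0$. Regard $E$ as part of the seed, and apply Lemma 5 to $\mathfrak M_n(E\cup L)$. This gives parameters $\theta_n$. Apply Lemma 6(a) at these parameters, with $\mathcal T_n=\mathcal T_{\theta_n}$ and with $S_n$ the set of accurate outputs. We obtain

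$$e^{-\epsilon\kappa sn-o(n)}\le Ce^{-n(\Gamma(s)-m\eta)}.$$

Letting $n\to\infty$ and then $\eta\to0$ gives $\Gamma(s)\le\epsilon\kappa s$. For an unaware mechanism, the same argument with $E'$ and Lemma 6(b) gives $\Gamma(s)=0$.

These conclusions extend to $s=0$ by continuity. They extend to $t_m<s<y/\kappa$ because $\Gamma$ is constant beyond $t_m$. Shifting all release times by $\eta$ replaces $\Gamma(s)$ with $\Gamma(s-\eta)$, so by continuity they also hold for feasible schedules. Finally, $\Gamma$ vanishes on $[0,y/\kappa)$ exactly when (6) holds. ∎

*Proof of Theorem 3.* If $y<\kappa t$, apply Lemma 3 with any $0<z<\frac r2(t-y/\kappa)$.

If $y>\kappa t$, take $s=t$ in Lemma 6(b), so that $L$ is empty. Choose $J>e^\epsilon/p$ distinct values of $\theta$ in $[1,1+\sigma]$, and disjoint neighborhoods of their reproduction numbers. If the mechanism were consistent at each of these values, the law of $\mathfrak M_n(E')$ would give each neighborhood mass at least $pe^{-\epsilon}-o(1)$. This law does not depend on $\theta$, so its total mass would exceed $1$. ∎

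*Proof of Corollary 1.* For one release put $d=t-2x/r$. Then

$$\Gamma(s)=\min\{x,\tfrac r2(s-d)_+\}.$$

Condition (5) is automatic for $s\ge x/(\epsilon\kappa)$. For smaller $s$ it reads $d\ge s(1-\epsilon/\epsilon_c)$. Taking the supremum over $0\le s<\min\{y/\kappa,\ x/(\epsilon\kappa)\}$ gives the relation-aware formula. The other two are Theorems 1 and 2(ii). ∎

*Proof of Corollary 2.* Put $\beta=1/\omega-2/r$. Every schedule in question has $d(z)\ge\beta z$. So if $\beta\ge1/(\epsilon\kappa)$, then $\Gamma(s)\le s/\beta\le\epsilon\kappa s$.

Otherwise, choose $\beta'$ with $\max\{\beta,0\}<\beta'<1/(\epsilon\kappa)$, and take $t_j=j/m$. Then $d(z)\le\beta'z+1/m$, so

$$\Gamma(s)\ge\min\{\omega,\ (s-1/m)/\beta'\}.$$

This violates (5) for a small fixed $s>0$ and large $m$. ∎
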